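# Random Hankel matrices, one block at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lawrence, Loewen, Wang, Forbes and Gopaluni proved that the smallest singular value of a Hankel matrix of fixed depth, built from $N$ independent standard normal samples, diverges in probability as $N\to\infty$. We prove this in a few lines by cutting the samples into independent blocks. The proof needs no moment computation, law of large numbers or eigenvalue perturbation bound. For each fixed depth, it gives a lower bound of order $\sqrt N$ with exponentially small failure probability, and it extends to every nonconstant IID real signal. For standard normal samples, longer blocks and one variance computation also recover the sharp leading constant.

**Keywords:** Hankel matrix, smallest singular value, persistent excitation

## 1. Introduction

The object of this note is the random matrix

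$$
H_L=H_L(z_0,\ldots,z_{N-1})=
\begin{bmatrix}
z_0&z_1&\cdots&z_{N-L}\\
z_1&z_2&\cdots&z_{N-L+1}\\
\vdots&\vdots&&\vdots\\
z_{L-1}&z_L&\cdots&z_{N-1}
\end{bmatrix},
\tag{1}
$$

where the depth $L$ is fixed and the $z_t$ are independent standard normal variables. It appears when a linear system is probed with white noise and its trajectories are represented through Willems' fundamental lemma (Willems et al., 2005). The number $1/\sigma_{\min}(H_L)$ controls the size of minimum-norm solutions of $H_L\alpha=\bar z$. Lawrence et al. (2024, Theorem 4) proved that for every $L$ there is a sequence $\epsilon_N\to0^+$ with

$$
\lim_{N\to\infty}\mathbb P\left(\frac1{\sigma_{\min}(H_L)}\le\epsilon_N\right)=1.
\tag{2}
$$

How much must one know about the Gram matrix $H_LH_L^\top$ to prove (2)? We show that none of its entries needs to be estimated. Disjoint stretches of $2L-1$ samples give independent square submatrices of $H_L$. Each makes a nonnegative contribution to a lower bound for $\sigma_{\min}(H_L)^2$, and the contribution is positive whenever that submatrix is invertible. It is then enough to exhibit one invertible Hankel matrix.

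Three earlier arguments are the natural comparisons.

- Lawrence et al. (2024) estimate every Gram entry with the Hanson–Wright inequality, then apply a Gershgorin theorem for generalized eigenvalue problems.
- The simplest earlier route we know is the classical fact that white noise is persistently exciting of every order (see Söderström and Stoica, 1989). One computes the means of the lagged products $z_tz_{t+d}$, obtains a law of large numbers for these dependent terms, and passes from $H_LH_L^\top/N\to I$ to the eigenvalues. The middle step uses ergodicity, a splitting into independent subsequences, or a variance computation. Our proof needs none of the three steps. It also gives an exponential tail bound, which the law of large numbers does not.
- The closest in method is Ziemann (2022), who treats the much larger class of causal Gaussian processes. He uses blocks and a Laplace transform in each fixed direction, and then needs a net of the sphere and an upper bound on the Gram matrix. We minimize over directions *inside each block, before taking expectations*, which removes both needs.

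Section 4 gives further credits.

## 2. Background

**Notation.** Rows and columns are numbered from zero. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and set $1/0=\infty$. Throughout, $N\ge 2L-1$, so $H_L$ has at least $L$ columns. For a matrix $M$ with $L$ rows and at least $L$ columns,

$$
\sigma_{\min}(M)=\min_{\|v\|=1}\|M^\top v\|.
\tag{3}
$$

**Persistent excitation.** A signal is persistently exciting of order $L$ when $\sigma_{\min}(H_L)>0$. Coulson et al. (2023) use the size of this singular value to measure the strength of the excitation.

**Tools for analysis.** The main proof uses (3), the continuity of the determinant, independence, and Markov's inequality.

## 3. Main results

Theorem 1 contains the whole of (2). The two results after it are supplements, and its proof does not use them.

### 3.1. Singular values from independent blocks

**Theorem 1.** *Fix $L\ge1$ and let $z_0,z_1,\ldots$ be IID standard normal. There is $\kappa>0$, depending only on $L$, such that for all $N\ge2L-1$,*

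$$
\mathbb P\left(\frac1{\sigma_{\min}(H_L)}\le\frac1{\sqrt{\kappa m}}\right)\ge1-e^{-\kappa m},
\qquad m=\left\lfloor\frac N{2L-1}\right\rfloor .
$$

*In particular, (2) holds with $\epsilon_N=(\kappa m)^{-1/2}$, which has order $N^{-1/2}$.*

The proofs follow the conclusion. The idea is visible for $L=2$ and $N=9$:

$$
H_2=\left[\begin{array}{cc|c|cc|c|cc}
\mathbf{z_0}&\mathbf{z_1}&z_2&\mathbf{z_3}&\mathbf{z_4}&z_5&\mathbf{z_6}&\mathbf{z_7}\\
\mathbf{z_1}&\mathbf{z_2}&z_3&\mathbf{z_4}&\mathbf{z_5}&z_6&\mathbf{z_7}&\mathbf{z_8}
\end{array}\right].
$$

The three bold squares share no samples, and deleting the other columns can only decrease $\|H_2^\top v\|$.

### 3.2. Any nonconstant noise will do

Normality is used only to ensure that one square block is invertible with positive probability. That requires no moments and no density.

**Corollary 2.** *Theorem 1 holds for any IID real random variables that are not almost surely constant, with $\kappa$ depending on $L$ and on their common law.*

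This includes IID binary signals and heavy-tailed noise. For $L\ge2$, constant signals must be excluded, since their Hankel matrices have rank at most one.

### 3.3. Longer blocks give the sharp constant

Alongside their theorem, Lawrence et al. record that for fixed $\beta,\gamma\in(0,1)$,

$$
\sigma_{\min}(H_L)^2\ge(1-\beta)(1-\gamma)(N-L+1)
\tag{4}
$$

with probability tending to one exponentially fast. Cutting into blocks gives this too, once we add the classical variance computation for a single block.

**Proposition 3.** *Let the $z_t$ be IID standard normal. For $L\ge1$, $N\ge2L-1$ and $0<\delta<1$,*

$$
\mathbb P\left(\sigma_{\min}(H_L)^2\le(1-\delta)N\right)\le\exp\left(1-\frac{\delta^3N}{130L^2}\right).
$$

Taking $1-\delta=(1-\beta)(1-\gamma)$ gives (4). Thus (2) holds with $\epsilon_N=C/\sqrt N$ for every $C>1$, including the value $C=(L+1)/L$ highlighted by Lawrence et al. It fails for $C<1$: the first row of $H_L$ has norm at least $\sigma_{\min}(H_L)$, and that norm divided by $\sqrt N$ tends to one in probability.

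The exponent in Proposition 3 has $\delta^3$ where the Hanson–Wright argument gives $\delta^2$. The remark after its proof recovers $\delta^2$ from a standard concentration inequality.

## 4. More related work

The individual ingredients are old. Our contribution is their arrangement into a proof of (2), which we have not seen elsewhere. Separating dependent terms into blocks goes back to Bernstein (1927), and applying Markov's inequality to an exponential is Chernoff's method. Inequality (5) below is the superadditivity of the smallest eigenvalue, a case of Weyl's inequalities (Horn and Johnson, 2012). Hankel matrices of separate data records are placed side by side by van Waarde et al. (2020). Impulses are familiar examples of persistently exciting inputs; see Alsalti et al. (2023).

The principle that lower bounds on singular values need no two-sided concentration underlies the small-ball method (Koltchinskii and Mendelson, 2015) and its block version for dynamical systems (Simchowitz et al., 2018). Tsiamis et al. (2022) survey such methods, along with two-sided bounds for Gaussian Hankel matrices. Those works track the dependence on dimension, which Theorem 1 does not attempt. Onatski and Kargin (2024) study Toeplitz matrices, which are Hankel matrices with the rows reversed, in the different regime where depth and width grow proportionally.

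## 5. Conclusion

At fixed depth and with nonconstant IID samples, $\sigma_{\min}(H_L)^2$ dominates a sum of IID nonnegative variables that are not almost surely zero. This fact accounts for the divergence, the $\sqrt N$ lower bound and the exponential tail. Moments are needed only to identify the leading constant.

## Proof of Theorem 1

Let $b=2L-1$ and $m=\lfloor N/b\rfloor$. For $0\le k<m$, put

$$
B_k=H_L(z_{kb},\ldots,z_{kb+b-1}),\qquad X_k=\sigma_{\min}(B_k)^2 .
$$

The $X_k$ are IID, because the blocks use disjoint sets of samples. The block $B_k$ consists of columns $kb,\ldots,kb+b-L$ of $H_L$, and these ranges are disjoint. So every unit vector $v$ satisfies $\|H_L^\top v\|^2\ge\sum_k\|B_k^\top v\|^2\ge\sum_kX_k$. That is,

$$
\sigma_{\min}(H_L)^2\ge X_0+\cdots+X_{m-1}.
\tag{5}
$$

At the impulse $(z_0,\ldots,z_{2L-2})=(0,\ldots,0,1,0,\ldots,0)$, with the $1$ in the middle, $B_0$ is a permutation matrix. Hence $\{\det B_0\ne0\}$ is a nonempty open subset of $\mathbb R^b$, and it has positive Gaussian measure. Thus $\mathbb P(X_0>0)>0$, and so $\mathbb E\,e^{-X_0}=e^{-2\kappa}$ for some $\kappa>0$ depending only on $L$.

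By Markov's inequality, (5) and independence,

$$
\mathbb P\left(\sigma_{\min}(H_L)^2\le\kappa m\right)
\le e^{\kappa m}\,\mathbb E\,e^{-\sigma_{\min}(H_L)^2}
\le e^{\kappa m}\left(\mathbb E\,e^{-X_0}\right)^m
=e^{-\kappa m}.\qquad\square
$$

## Proof of Corollary 2

Only the claim $\mathbb P(\det B_0\ne0)>0$ needs a new argument. Choose distinct points $a,a'$ in the support of the law, with $a'\ne0$. Replace the impulse by the step $z_t=a$ for $t<L-1$ and $z_t=a'$ for $L-1\le t\le2L-2$.

With $e_0,\ldots,e_{L-1}$ the standard basis, the differences of consecutive rows of $B_0$ are the vectors $(a'-a)e_j^\top$, $0\le j\le L-2$. The last row is $a'(1,\ldots,1)$. These vectors span $\mathbb R^L$, so the step lies in the open set $\{\det B_0\ne0\}$. It also lies in the support of the product law, so this set has positive probability. $\square$

## Proof of Proposition 3

Define $m$, $B_k$ and $X_k$ as before, now with $b=\lceil64L^2/\delta^2\rceil$. The proof of (5) is unchanged, with an empty sum if $m=0$.

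Each block has $w=b-L+1$ columns. Set $R=B_0B_0^\top-wI$, so that

$$
R_{ij}=\sum_{t=0}^{w-1}\left(z_{i+t}z_{j+t}-\mathbf 1_{i=j}\right).
$$

The summands have mean zero. For $i=j$ they are independent with variance $2$. For $i\ne j$ they have variance $1$ and are uncorrelated, because the smallest index occurs only once in a product of two different summands. Hence

$$
\mathbb E\|R\|_F^2=wL(L+1),\qquad |X_0-w|\le\|R\|_F .
\tag{6}
$$

The second statement follows from $\|B_0^\top v\|^2=w+v^\top Rv$ for unit vectors $v$.

Let $D_k=\max\{0,1-X_k/b\}\in[0,1]$. By (6) and Cauchy–Schwarz,

$$
\mathbb E D_k\le\frac{L-1+\sqrt{wL(L+1)}}b\le\frac Lb+\frac{\sqrt2\,L}{\sqrt b}\le\frac{2L}{\sqrt b}\le\frac\delta4 .
$$

Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\,e^{D_k}\le e^{\delta/2}$.

By (5), $\sigma_{\min}(H_L)^2\ge b\,(m-\sum_kD_k)$. As $N<(m+1)b$, the event $\sigma_{\min}(H_L)^2\le(1-\delta)N$ forces $\sum_kD_k\ge\delta(m+1)-1$. By Markov's inequality and independence, its probability is at most

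$$
\exp\left(1-\delta(m+1)+\frac{\delta m}2\right)\le\exp\left(1-\frac{\delta N}{2b}\right).
$$

The bound $b\le65L^2/\delta^2$ finishes the proof. $\square$

**Remark.** No proof above uses this remark. Gaussian concentration states that if $f:\mathbb R^N\to\mathbb R$ is $K$-Lipschitz and $z$ is a standard normal vector, then $\mathbb P(f(z)\le\mathbb Ef(z)-t)\le e^{-t^2/(2K^2)}$ for $t>0$ (Boucheron et al., 2013, Theorem 5.6).

The function $f(z)=\sigma_{\min}(H_L(z))$ is $\sqrt L$-Lipschitz by (3), because each sample appears in at most $L$ entries. Put $n=N-L+1$. Applying (6) with $b=N$ gives

$$
\mathbb E|f-\sqrt n|\le\frac{\mathbb E|f^2-n|}{\sqrt n}\le L+1.
$$

Suppose $\delta\sqrt n\ge4(L+1)$. Taking $t=\delta\sqrt n/4$ and using $\sqrt{1-\delta}\le1-\delta/2$ yields

$$
\mathbb P\left(\sigma_{\min}(H_L)^2\le(1-\delta)n\right)\le e^{-\delta^2n/(32L)}.
$$
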